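# Memory-Complexity of Testing and Estimating Smooth Functionals

Claude

*Autonomous unpublished manuscript*

***Abstract*—A finite-state machine needs on the order of $1/\delta$ states to tell apart two nearly fair coins whose biases differ by $\delta$, and on the order of $1/\delta^2$ states to estimate a bias to within $\delta$. We determine how far these two laws extend. Let $f$ be a functional, of Hölder smoothness $s$, of a pmf on a fixed alphabet of size $k$, and let $\kappa=\max\{2,(k-1)/2\}$. We consider randomized time-invariant machines with unlimited samples. For the worst such $f$, and up to logarithmic factors, deciding the sign of $f$ with margin $\delta$ takes $\delta^{-\max\{1,\kappa/s\}}$ states, and estimating $f$ to within $\delta$ takes $\delta^{-\max\{2,\kappa/s\}}$ states. For $s>\kappa$ and $s>\kappa/2$, respectively, the bounds are tight up to constants: at error probability $\epsilon$, every nondegenerate $f$ takes $\Theta(\delta^{-1}\log(1/\epsilon))$ and $\Theta(\delta^{-2}\log(1/\epsilon))$ states. Thus, in the worst case, the gap between the two exponents is full for $s\ge\kappa$ and disappears for $s\le\kappa/2$. The upper bounds come from an exact expansion of $f$ in the biases of coins that small machines can simulate.**

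## I. Introduction

Which questions about an unknown distribution can be answered with no more memory than a single coin requires? For a coin there are two classical answers. Hellman and Cover [1] showed that testing between two biases that are $\delta$ apart, and bounded away from $0$ and $1$, takes $\Theta(1/\delta)$ states at constant error probability. Leighton and Rivest [2] showed that estimating a bias with root mean squared error $\delta$ takes $\Theta(1/\delta^2)$ states. Jain and Tyagi [3] explained the gap as a shrinkage of memory: near some value of the bias, an $m$-state estimator effectively uses only $O(\sqrt m)$ states. They also suggested that shrinkage is a cost paid for one bit, and is not compounded on larger alphabets.

We study both problems for an arbitrary functional $f(p)$ of a pmf $p$ on $k$ letters, assuming only that $f$ has Hölder smoothness $s$. For every fixed $k$ and $s$, we find the exponent of the number of states needed for the worst such $f$. With $\kappa=\max\{2,(k-1)/2\}$ and error probability $\epsilon$, the answer is as follows, where $\tilde\Theta$ hides powers of $\log(1/\delta\epsilon)$.

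| Smoothness | Testing $f\ge\delta$ against $f\le-\delta$ | Estimating $f$ to within $\delta$ |
|---|---|---|
| $s>\kappa$ | $\Theta(\delta^{-1}\log(1/\epsilon))$ | $\Theta(\delta^{-2}\log(1/\epsilon))$ |
| $\kappa/2<s\le\kappa$ | $\tilde\Theta(\delta^{-\kappa/s})$ | $\Theta(\delta^{-2}\log(1/\epsilon))$ |
| $s\le\kappa/2$ | $\tilde\Theta(\delta^{-\kappa/s})$ | $\tilde\Theta(\delta^{-\kappa/s})$ |

So both coin laws hold, up to an additive constant in the number of bits, for all sufficiently smooth functionals, and we locate the smoothness at which each of them fails. The two terms in $\kappa$ have different origins. The first is shrinkage, which affects even a binary decision when $f$ oscillates. The second arises because $m$ states carry only $O(m^2)$ transition probabilities with which to describe $f$.

For a polynomial $f$ the upper bounds are easy. A fixed machine simulates a coin whose bias is affine in $f$, and this coin is fed to an optimal counter. However, finite machines can simulate only rational functions (see Mossel and Peres [4]). For any other $f$, an approximate simulator grows as $\delta$ decreases, and its size multiplies that of the counter. We avoid this product by expanding $f$ in a series of simulable functions whose weights decay at the optimal rate relative to their costs. Our test is then a counter that tosses different coins at different positions, with the expensive coins at very few of them.

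Earlier work in this model, surveyed in [5], treats particular problems, such as uniformity testing [6], entropy estimation [7], and composite hypotheses that have a least favorable pair [8]. We know of no earlier determination of the memory exponents for a smoothness class. The effect of smoothness on the number of *tosses* needed to simulate a coin is studied in [9], [10].

Several of our ingredients are borrowed. We use the counter of Samaniego [11], the sticky end states of [1], and the reduction to an exponential family in [2], [3]. Our table lookup adapts Lupanov's circuits of size $O(2^{n/2})$ for Boolean functions [12]. Using expensive terms rarely is the principle of multilevel Monte Carlo [13]. Measuring from fine to coarse scales, so that the workspace shrinks as the stored answer grows, is used by Wu, Wang and Deng [14] for Gaussian means with a free clock.

Section II states the results. Section III proves the expansion and the lower bounds, and Section IV constructs the optimal test and estimator. Section V discusses what remains open.

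## II. Formulation and main results

Let $X_1,X_2,\ldots$ be i.i.d. with an unknown pmf $p$ on $\{1,\ldots,k\}$, $k\ge2$. Put $d=k-1$ and identify $p$ with the point $(p_1,\ldots,p_d)$ of the simplex $\mathcal S=\{p\in[0,1]^d:\sum_ip_i\le1\}$.

An *$m$-state machine* consists of an initial distribution $\Pi_0$, transition probability matrices $T_1,\ldots,T_k$, and an output for each state. On observing $x$, it moves according to $T_x$. Its state is therefore a Markov chain with matrix $T_p=\sum_xp_xT_x$. As in [3], performance is measured under the limiting distribution
$$\pi_p=\lim_{n\to\infty}\frac1n\sum_{i=0}^{n-1}\Pi_0T_p^i .$$

For $s>0$, let $\ell=\lceil s\rceil-1$. The Hölder ball $\mathcal F_s$ consists of the functions $f:\mathbb R^d\to\mathbb R$ whose partial derivatives of orders $0,\ldots,\ell$ are bounded by $1$, and whose partial derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $1$. We consider two quantities.

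- *Testing.* $m_1(f,\delta,\epsilon)$ is the least size of a machine with outputs $\pm1$ whose output differs from the sign of $f(p)$ with $\pi_p$-probability at most $\epsilon$, for all $p\in\mathcal S$ with $|f(p)|\ge\delta$.
- *Estimation.* $m_2(f,\delta,\epsilon)$ is the least size of a machine whose output is farther than $\delta$ from $f(p)$ with $\pi_p$-probability at most $\epsilon$, for all $p\in\mathcal S$.

For $r\in\{1,2\}$, let $M_r(\delta,\epsilon)=\sup_{f\in\mathcal F_s}m_r(f,\delta,\epsilon)$. The *memory-complexity* in bits is $\log M_r$, where $\log$ has base $2$. Throughout,
$$\kappa=\max\{2,d/2\}.$$
Unless stated otherwise, $c$, $C$ and implied constants are positive, depend only on $k$ and $s$, and may change from line to line.

### A. From functionals to simulated coins

From a sample $X$, a machine can toss any one of $d$ coins: coin $i$ shows heads with probability $(1+\mathbf 1\{X=i\})/3$. Its bias is $b_i=(1+p_i)/3$, so the vector $b$ lies in the cube $Q=[1/3,2/3]^d$.

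A *procedure* is a finite machine with a start state and with exit states labeled by outputs. In each non-exit state it tosses a coin determined by that state, and makes a random transition that may depend on the result. We require that an exit be reachable from every state. A procedure then halts almost surely for every $b\in Q$. A *sign procedure* has outputs $\pm1$, and its *mean* $q(b)$ is its expected output.

States are counted in the usual way. Calling an $m$-state procedure while retaining data that takes $R$ values costs $O(Rm)$ states, and the costs of successive phases add.

**Theorem 1 (Expansion theorem).** *Let $\phi(x)=x$ or $\phi(x)=\operatorname{artanh}x$. There are constants $t_0\ge2$, $W$ and $C$ with the following property. For every $f\in\mathcal F_s$, there are sign procedures with means $q_t$, $t\ge t_0$, such that*
$$f(p)=\sum_{t\ge t_0}w_t\,\phi\big(q_t(b)\big),\qquad w_t=W2^{-\lfloor st\rfloor},\tag{1}$$
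*for all $p\in[0,1]^d$, where $b_i=(1+p_i)/3$. The $t$-th procedure has at most $t^C2^{\kappa t}$ states, and $|q_t|\le1/4$ on $Q$.*

The identity (1) is exact, so its terms do not depend on a target accuracy. This is what allows bounds with no logarithmic loss.

### B. Memory-complexity of testing and estimation

**Theorem 2.** *Fix $k\ge2$, $s>0$ and $r\in\{1,2\}$. The following hold for all $0<\epsilon\le1/4$ and all $0<\delta\le\delta_0(k,s)$.*

*(a) If $rs>\kappa$, then*
$$\log M_r(\delta,\epsilon)=r\log\frac1\delta+\log\log\frac1\epsilon+O(1).$$

*(b) If $rs\le\kappa$, then*
$$\frac{c\,\delta^{-\kappa/s}}{\sqrt{\log(1/\delta)}}\le M_r(\delta,\epsilon)\le\delta^{-\kappa/s}\Big(\log\frac1\delta\Big)^{C}\log\frac1\epsilon .$$
*For $k\le5$, the lower bound improves to $c\,\delta^{-\kappa/s}\log(1/\epsilon)$.*

*Remark 1.* Fix $\epsilon$, and measure the effective memory of an optimal $m$-state estimator by the size of an optimal test with the same worst-case resolution $\delta$. Up to logarithms, it is $\sqrt m$ for $s\ge\kappa$, it is $m^{\kappa/(2s)}$ for $\kappa/2\le s\le\kappa$, and it is $m$ for $s\le\kappa/2$.

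In case (a) we have $s>1$, so $f$ is continuously differentiable. The answer then holds for individual functionals as well.

**Corollary 3.** *Let $f\in\mathcal F_s$ and $0<\epsilon\le1/4$. The following hold for all sufficiently small $\delta$, where the constants and the range of $\delta$ may depend on $f$.*

*(i) If $s>\kappa$ and $f$ has a zero in the interior of $\mathcal S$ at which $\nabla f\ne0$, then $m_1(f,\delta,\epsilon)=\Theta(\delta^{-1}\log(1/\epsilon))$.*

*(ii) If $s>\kappa/2$ and $f$ is not constant on $\mathcal S$, then $m_2(f,\delta,\epsilon)=\Theta(\delta^{-2}\log(1/\epsilon))$.*

*(iii) Let $s>\kappa$. Suppose that $H=\{p\in\mathcal S:f(p)\le0\}$ is nonempty and lies in the interior of $\mathcal S$, and that $\nabla f\ne0$ at all zeros of $f$ in $\mathcal S$. Then testing whether $p$ is in $H$ or at total variation distance at least $\delta$ from $H$ takes $\Theta(\delta^{-1}\log(1/\epsilon))$ states.*

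By (iii), a composite hypothesis with a sufficiently smooth boundary costs only a constant factor more states than a pair of coins. No convexity or algebraic structure is needed.

## III. The proof of the expansion theorem and lower bounds

We use the Markov chain tree theorem [2] in the following form. If a finite chain has a single closed class, the stationary probability of a state is proportional to the total weight of the spanning trees directed toward it. The weight of a tree is the product of its transition probabilities.

Let $U(\rho)$ be the set of $z\in\mathbb C^d$ each of whose coordinates is at distance less than $\rho$ from $[1/3,2/3]$. For $g$ holomorphic on $U(\rho)$, write $\|g\|_\rho=\sup_{U(\rho)}|g|$.

We first show that an analytic function is very nearly the mean of a small procedure. We then show that the error is itself analytic, so that a later term of the series can cancel it.

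### A. Simulating an analytic function

The basic tool is the counter of [11], stopped at a random time.

**Lemma 4.** *For $\eta,\beta\in(0,1/2]$, there is a procedure with $O(\eta^{-2}\log(1/\beta))$ states that tosses a coin of unknown bias $x$ and returns $\hat x\in[0,1]$ with*
$$\mathbb P(|\hat x-x|\ge\eta)\le\beta,\qquad|\mathbb E\hat x-x|\le\beta.$$

*Proof.* Let $n=\lceil\eta^{-2}\ln(4/\beta)\rceil$ and $\lambda=\beta/(2n^2)$. Imagine $n$ cells, initially zero. At each step, stop with probability $\lambda$, and otherwise overwrite a uniformly chosen cell with a fresh toss. The number $S$ of ones is a Markov chain, so only $S$ is stored. Return $S/n$.

A given cell is never overwritten with probability $\lambda/(\lambda+(1-\lambda)/n)\le n\lambda$. Hence the final law of $S$ is within $n^2\lambda=\beta/2$ of $\mathrm{Bin}(n,x)$ in total variation. The first claim now follows from Hoeffding's inequality, and the second from the binomial mean. □

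**Lemma 5 (Simulation).** *Let $L\ge t\ge2$ be integers. Let $g$ be holomorphic on $U(2^{-t})$ and real on $Q$, with $\|g\|_{2^{-t}}\le2^{-d}$. There is a sign procedure with at most $L^{C_0}2^{\kappa t}$ states whose mean satisfies $|q-g|\le2^{-L}$ on $Q$. The constant $C_0$ depends only on $d$.*

*Proof.* Put $J=t+2$, $n=d(J+1)$ and $K=2n+1$. Let $\beta=2^{-C_1L}$, with $C_1=C_1(d)$ chosen at the end. For $0\le j\le J$, a *level-$j$ estimate* of $b_i$ is a fresh run of Lemma 4 with accuracy $2^{-j}/(8K)$ and failure probability $\beta$. It uses $4^jL^{O(1)}$ states.

*Step 1: choosing a grid.* Call $\sigma\in\{0,1/K,\ldots,(K-1)/K\}$ *good* if
$$\operatorname{dist}\big(2^j(b_i+\sigma),\mathbb Z\big)\ge\frac1{4K}\qquad\text{for all }1\le i\le d,\ 0\le j\le J.$$
Since $K$ is odd, for each pair $(i,j)$ the $K$ numbers $2^j(b_i+\sigma)$ are equally spaced modulo $1$. At most one of them is at distance less than $1/(2K)$ from $\mathbb Z$. There are $n<K$ pairs, so for some $\sigma$ all the distances are at least $1/(2K)$.

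The procedure tries the shifts in turn, evaluating each distance with a level-$j$ estimate. It keeps the first shift whose estimated distances are all at least $3/(8K)$, and returns a fair sign if there is none. Except with probability $Kn\beta$, it finds a shift and this shift is good.

Fix a good $\sigma$. Define the $n$ *digits*, the *corner* and the *offset* of $b$ by
$$D_{ij}=\lfloor2^j(b_i+\sigma)\rfloor\bmod2,\qquad a_i=2^{-J}\lfloor2^J(b_i+\sigma)\rfloor-\sigma,\qquad y_i=2^J(b_i-a_i)\in[0,1).$$
Since $0\le b_i+\sigma<2$, the digits and $\sigma$ determine $a$. A level-$j$ estimate reads $D_{ij}$ correctly except with probability $\beta$.

We can also toss an *offset coin* of bias nearly $y_i$. Take a level-$J$ estimate $\hat b_i$, and show heads with probability equal to the fractional part of $2^J(\hat b_i+\sigma)$. When the estimate is accurate, this fractional part equals $y_i+2^J(\hat b_i-b_i)$. The two quantities always differ by at most $1+2^J$. By Lemma 4, the bias of the offset coin is within $2^J\beta+(1+2^J)\beta\le2^{J+2}\beta$ of $y_i$.

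*Step 2: the Taylor series as an average.* The closed polydisc of radius $2^{1-J}$ around $a$ lies in $U(2^{-t})$. By the identity theorem, $g$ is real at all real points of $U(2^{-t})$. Cauchy's estimates therefore give
$$g(b)=\sum_{\alpha\in\mathbb Z_{\ge0}^d}2^{-d-|\alpha|}\,\gamma_\alpha(a)\,y^\alpha,\qquad\gamma_\alpha(a)\in[-1,1].\tag{2}$$
The weights $2^{-d-|\alpha|}$ sum to one.

*Step 3: drawing a sign with mean $\gamma_\alpha(a)$.* Storing $a$ would be too expensive. Instead, list the digits in order of level, and assign them alternately to two strings $u$ and $v$. Regard $\gamma_\alpha$ as a function of $(u,v)$, equal to $0$ on strings that arise from no point of $Q$. Repeat the following round.

1. Read and store the digits of $u$, from the highest level to the lowest.
2. In a single transition, draw a uniform guess $v'$ for $v$, draw a sign $Y$ with mean $\gamma_\alpha(u,v')$, and forget $u$.
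3. Read the digits of $v$, from the lowest level to the highest. Compare each with the corresponding digit of $v'$, and then erase that digit. At a mismatch, begin a new round. If all digits match, return $Y$.

The guess is uniform and independent of the readings in the third phase. So each round succeeds with probability $2^{-|v|}$, where $|v|$ is the length of $v$, whether or not the readings are correct. The loop therefore halts, after at most $n2^n$ readings on average. With error-free readings, the sign it returns has mean exactly $\gamma_\alpha(a)$.

While a digit of level $j$ is being read, all stored digits have level at least $j$ and belong to just one of $u$ and $v'$. There are at most $(d(J-j+1)+1)/2$ of them. The stored digits and the running estimate together take at most
$$2^{d(J-j)/2}\,4^j\,L^{O(1)}\le2^{\kappa J}L^{O(1)}\tag{3}$$
values.

*Step 4: assembling the procedure.* After finding $\sigma$, draw $\alpha$ with probability $2^{-d-|\alpha|}$. If some $\alpha_i$ exceeds $L+d$, return a fair sign. Otherwise, draw $Y$ by Step 3, and toss the $i$-th offset coin $\alpha_i$ times for each $i$. Return $Y$ if all these tosses are heads, and a fair sign if not.

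Suppose that the shift is good and that the readings and offset coins are exact. By (2), the mean is then within $d\,2^{-L-d-1}\le2^{-L-1}$ of $g(b)$. The actual run can be coupled to agree with such an ideal run except with probability
$$\big(Kn+n2^n+d(L+d)2^{J+2}\big)\beta .$$
Since $n,J,K=O(L)$, this is at most $2^{-L-2}$ when $C_1$ is large. Hence $|q-g|\le2^{-L}$.

An estimate in Step 1 or in an offset coin uses at most $4^JL^{O(1)}\le2^{\kappa J}L^{O(1)}$ states, and Step 3 is covered by (3). Apart from these, the procedure retains only $\sigma$, $\alpha$, $Y$ and loop indices, which take $L^{O(1)}$ values. □

### B. Cancelling the errors

**Lemma 6 (Analyticity).** *The mean $q$ of an $m$-state sign procedure extends holomorphically to $U(1/(100m))$. If $|q|\le1/4$ on $Q$, then $|q|\le1/2$ on this set.*

*Proof.* We may assume that both outputs occur. Merge the exits into two states $+$ and $-$, and let both lead back to the start. The resulting chain has a single closed class. The probabilities of the two outputs are proportional to the stationary probabilities of $+$ and $-$. By the tree theorem,
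$$q=\frac{Z_+-Z_-}{Z_++Z_-},$$
where $Z_\pm$ are sums of products of at most $m$ factors, each of the form $\mu b_i+\mu'(1-b_i)$ with $\mu,\mu'\ge0$.

Let $b\in Q$ and $\max_i|z_i-b_i|<1/(100m)$. Each factor is at least $(\mu+\mu')/3$ at $b$. Replacing $b$ by $z$ therefore multiplies it by a number within $0.03/m$ of $1$, and multiplies each product by a number within $e^{0.03}-1<1/30$ of $1$. The products are nonnegative at $b$, so
$$q(z)=\frac{q(b)+\xi_1}{1+\xi_2},\qquad|\xi_1|,|\xi_2|\le\frac1{30}.$$
The denominator does not vanish, and both claims follow. □

**Lemma 7.** *There is $\theta=\theta(d)\in(0,1)$ with the following property. If $\rho\le1/6$, $\|g\|_\rho\le1$, and $|g|\le\eta\le1$ on $Q$, then $\|g\|_{\rho/2}\le\eta^\theta$.*

*Proof.* First let $d=1$. For each $b\in Q$, the disc of radius $\rho$ around $b$ has a radius contained in $Q$. Slit the disc along this radius. The two-constants theorem [15] gives $|g(z)|\le\eta^{\omega(z)}$, where $\omega(z)$ is the harmonic measure of the slit seen from $z$. On $|z-b|\le\rho/2$, the function $\omega$ is at least some $\theta_0\in(0,1)$, which is an absolute constant by scaling. For general $d$, apply this to one coordinate at a time, and take $\theta=\theta_0^d$. □

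*Proof of Theorem 1.* Fix an integer $\Lambda>\kappa$ and an integer $B$ with $\theta B\ge s\Lambda+d+5$. Put $\bar m_t=(Bt)^{C_0}2^{\kappa t}$. Choose $t_0\ge2$ so that
$$2^{1-\Lambda t}\le\min\Big\{\frac1{100\,\bar m_t},\ 2^{-t},\ \frac16\Big\}\qquad\text{for all }t\ge t_0.\tag{4}$$

We begin with a Littlewood–Paley decomposition of $F(b)=f(3b_1-1,\ldots,3b_d-1)$. Let $\psi$ be a function whose Fourier transform is real, even, smooth, compactly supported, and equal to $1$ near the origin. Let $F_t$ be the convolution of $F$ with $2^{td}\psi(2^t\cdot)$. Then $F_t$ is entire and real on $\mathbb R^d$, and $F_t\to F$ uniformly on $\mathbb R^d$.

Put $G_{t_0}=F_{t_0}$, and $G_t=F_t-F_{t-1}$ for $t>t_0$. With $\chi=\psi-2^{-d}\psi(\cdot/2)$, we have for $t>t_0$
$$G_t(x+\mathrm iy)=\int F(x-2^{-t}u)\,\chi(u+\mathrm i2^ty)\,du .$$
For $\|y\|_\infty\le2^{-t}$, the kernels $\chi(\cdot+\mathrm i2^ty)$ form a bounded family of Schwartz functions. Their Fourier transforms vanish near the origin, so all their moments vanish. We may therefore subtract from $F$ its Taylor polynomial of degree $\ell$ at $x$, which leaves a remainder of size $O(2^{-st}\|u\|^s)$. The function $G_{t_0}$ is bounded on $U(2^{-t_0})$ because $F$ is bounded. Hence there is $A=A(k,s)$ with
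$$\|G_t\|_{2^{-t}}\le A2^{-st}\qquad\text{for all }t\ge t_0.$$
Set $W=2^{d+4}A$.

By induction on $t$, we construct $q_t$ and a residual $R_t$, real on $Q$, such that
$$\|R_t\|_{2^{-\Lambda t}}\le A2^{-s\Lambda t}.\tag{5}$$
The residual of level $t$ is passed on to level $\Lambda t$. That is, let $g_t=G_t+R_{t/\Lambda}$, where the second term is present only if $t/\Lambda$ is an integer at least $t_0$. By (5), $\|g_t\|_{2^{-t}}\le2A2^{-st}$, and so $\|g_t/w_t\|_{2^{-t}}\le2^{-d-3}$. For either choice of $\phi$,
$$\|\phi^{-1}(g_t/w_t)\|_{2^{-t}}\le2^{-d-2}\le\frac18 .$$

Lemma 5 with $L=Bt$ gives a procedure with at most $\bar m_t$ states whose mean $q_t$ is within $2^{-Bt}\le1/8$ of $\phi^{-1}(g_t/w_t)$ on $Q$. In particular, $|q_t|\le1/4$ on $Q$. Define
$$R_t=g_t-w_t\,\phi(q_t).$$
On $Q$ we have $|R_t/w_t|\le2^{1-Bt}$, because $|\phi'|\le2$ on $[-1/4,1/4]$. By (4) and Lemma 6, $R_t/w_t$ is holomorphic on $U(2^{1-\Lambda t})$, and is bounded there by $1/16+\operatorname{artanh}(1/2)<1$. Lemma 7 and the choice of $B$ give
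$$\|R_t\|_{2^{-\Lambda t}}\le2^{d+4}A\cdot2^{\theta(1-Bt)}\le A2^{-s\Lambda t},$$
which is (5).

Summing over $t_0\le t\le N$, we get
$$\sum_{t=t_0}^Nw_t\,\phi(q_t)=F_N-\sum_{t_0\le t\le N,\ t>N/\Lambda}R_t .$$
By (5), the last sum tends to $0$ uniformly on $Q$ as $N\to\infty$. This proves (1). Finally, $\bar m_t\le t^C2^{\kappa t}$ because $t\ge2$. □

### C. Lower bounds

The first bound uses the reduction of [3]. Summing divergences along a segment also gives the dependence on $\epsilon$.

**Lemma 8.** *Let $p(x)=(1-x)p'+xp''$ with $p',p''\in\mathcal S$, and let $x_0<\cdots<x_n$ be points of $[1/3,2/3]$ with spacing $h$. Let $\epsilon\le1/4$. Suppose that an $m$-state machine has sets of states $A_1,\ldots,A_n$ with $\pi_{p(x_j)}(A_j)\ge1-\epsilon$ and $\pi_{p(x_{j-1})}(A_j)\le\epsilon$. Then*
$$m\ge\frac n{9h}\ln\frac1\epsilon .$$

*Proof.* Restart the machine from $\Pi_0$ with probability $\lambda$ at each step. The new chain has a single closed class, and its stationary distribution satisfies
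$$\pi_p^\lambda=\lambda\,\Pi_0\big(I-(1-\lambda)T_p\big)^{-1}\longrightarrow\pi_p\qquad\text{as }\lambda\to0.\tag{6}$$
Its transition probabilities are nonnegative combinations of $x$ and $1-x$. With $\vartheta=x/(1-x)$, the tree theorem gives $\pi^\lambda_{p(x)}(l)\propto\sum_{i=0}^{m-1}a_{il}\vartheta^i$, where $a_{il}\ge0$. So $\pi^\lambda_{p(x)}$ is the image, under a fixed channel, of the distribution $P_\vartheta(i)\propto(\sum_la_{il})\vartheta^i$ on $\{0,\ldots,m-1\}$.

Let $P_j$ be this distribution at $x_j$, and let $\mu_j$ be its mean. In nats,
$$D(P_j\|P_{j-1})+D(P_{j-1}\|P_j)=(\mu_j-\mu_{j-1})\ln\frac{\vartheta_j}{\vartheta_{j-1}}\le\frac{9h}2(\mu_j-\mu_{j-1}).$$
The sum over $j$ is at most $9hm/2$. On the other hand, by data processing and (6), the lower limit of each term as $\lambda\to0$ is at least
$$2(1-2\epsilon)\ln\frac{1-\epsilon}\epsilon\ge\frac12\ln\frac1\epsilon .$$
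Comparing the two bounds proves the lemma. □

The second bound counts machines, as is done for real-parameter concept classes in [17]. It uses Warren's theorem [16]: if $N\ge V$, then $N$ real polynomials of degree at most $D$ in $V$ variables realize at most $(4eDN/V)^V$ sign vectors in $\{\pm1\}^N$.

**Lemma 9.** *Fix $N$ points of $\mathcal S$. Suppose that, for every assignment of signs to these points, some $m$-state machine with outputs $\pm1$ gives the assigned sign with probability at least $3/4$ at each point. Then $2km^2\ge N/\log(4eN)$.*

*Proof.* Let $o\in\{\pm1\}^m$ be the vector of outputs. By (6), for small $\lambda$ the assigned sign at each of the points $p$ is that of $\Pi_0(I-(1-\lambda)T_p)^{-1}o$. The determinant of $I-(1-\lambda)T_p$ is positive. So this is also the sign of
$$\Pi_0\operatorname{adj}\Big(I-\sum_xp_xE_x\Big)\,o,\qquad E_x=(1-\lambda)T_x .$$
This is a polynomial of degree at most $m+1$ in the $V=km^2+2m\le2km^2$ entries of $\Pi_0$, $o$ and the $E_x$. If $V>N$, we are done. Otherwise, Warren's theorem gives $2^N\le(4e(m+1)N/V)^V\le(4eN)^V$. □

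*Proof of the lower bounds in Corollary 3 and Theorem 2(a).* For (i), take a segment $p(x)$ in $\mathcal S$ with $f(p(1/2))=0$, along which the derivative of $f$ is at least some $c_f>0$. Apply Lemma 8 with $n=1$ to the points $1/2\pm\delta/c_f$.

For (iii), $f$ is positive on the boundary of $\mathcal S$ and $H$ is nonempty, so such a segment again exists. Use the points $1/2$ and $1/2+C_f\delta$. The first corresponds to a pmf in $H$. Since $f$ is Lipschitz, the second corresponds to a pmf at distance at least $\delta$ from $H$ when $C_f$ is large.

For (ii), take any segment along which the derivative of $f$ is at least some $c_f>0$. Let $h=3\delta/c_f$ and $n=\lfloor1/(3h)\rfloor$. Apply Lemma 8, taking $A_j$ to be the states whose output is within $\delta$ of $f(p(x_j))$.

A small multiple of $\sin(p_1-1/k)$ belongs to $\mathcal F_s$ and has an interior zero with nonzero gradient. This gives the lower bounds in Theorem 2(a). □

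*Proof of the lower bounds in Theorem 2(b).* Let $\Psi$ be a smooth function supported in $(-1/2,1/2)^d$ with $\Psi(0)=1$. There is $c_0>0$ such that, for every $h\le1$ and all signs $\xi_z$, the function
$$f(p)=c_0h^s\sum_{z\in h\mathbb Z^d}\xi_z\,\Psi\Big(\frac{p-z}h\Big)$$
belongs to $\mathcal F_s$, since the supports are disjoint. Choose $h=(2\delta/c_0)^{1/s}$, so that $f(z)=2\delta\xi_z$. A test for $f$, or the sign of an estimate of $f$, then recovers $\xi_z$ with probability at least $1-\epsilon$ at every $z\in h\mathbb Z^d\cap\mathcal S$.

First let the signs alternate along the segment $p(x)=(x,0,\ldots,0)$. Lemma 8 with $n\ge1/(4h)$ gives
$$M_r\ge c\,\delta^{-2/s}\log(1/\epsilon).$$
Next let the signs be arbitrary. Lemma 9 with $N=\Theta(h^{-d})$ gives
$$M_r\ge c\,\delta^{-d/(2s)}\big/\sqrt{\log(1/\delta)} .$$
The first bound is the claim for $d\le4$, and the second is the claim for $d>4$. □

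## IV. Optimal test and estimator

For $0<\eta\le1$, let $\tau(\eta)$ be the least $\tau\ge t_0$ with $\sum_{t>\tau}w_t\le\eta$. Then $w_{\tau(\eta)}=\Theta(\eta)$. Since $|\phi(q_t)|\le\operatorname{artanh}(1/4)<1/3$,
$$\Big|f(p)-\sum_{t=t_0}^{\tau(\eta)}w_t\,\phi(q_t(b))\Big|\le\frac\eta3 .\tag{7}$$
We shall show, for $r\in\{1,2\}$, $\delta\le1/2$ and every $f\in\mathcal F_s$, that
$$m_r(f,\delta,\epsilon)\le C\,\delta^{-r}\log\frac1\epsilon\ \sum_{t=t_0}^{\tau(\delta)}t^C2^{(\kappa-rs)t}.\tag{8}$$
If $rs>\kappa$, the sum is bounded. Otherwise, since $2^{s\tau(\delta)}=\Theta(1/\delta)$, it is $O(\delta^{r-\kappa/s}(\log(1/\delta))^{C})$. So (8) gives all the upper bounds in Theorem 2 and in Corollary 3(i) and (ii).

For Corollary 3(iii), the gradient condition and compactness give $c_f\in(0,1]$ such that $f(p)\ge c_f\,d_{\rm TV}(p,H)$ on $\mathcal S\setminus H$. It then suffices to test the sign of $f/2-c_f\delta/4\in\mathcal F_s$ with margin $c_f\delta/4$.

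### A. The test

Use Theorem 1 with $\phi=\operatorname{artanh}$. Put $\tau=\tau(\delta)$ and
$$n=\Big\lceil\frac{w_\tau}\delta\ln\frac2\epsilon\Big\rceil,\qquad n_t=\frac{n\,w_t}{w_\tau}\quad(t_0\le t\le\tau).$$
Each $n_t$ is an integer, because $w_t/w_\tau$ is a power of two. Also, $n_t=O(2^{-st}\delta^{-1}\log(1/\epsilon))$.

Build a counter with positions $0,1,\ldots,N+1$, where $N=\sum_tn_t$. For each $t$, place copies of the $t$-th procedure at $n_t$ of the interior positions. At an interior position, the machine runs the procedure placed there and moves up or down according to its sign. At either end, it moves inward with a small probability $\zeta$ per sample. It outputs $-1$ at position $0$ and $+1$ elsewhere. The number of states is $O(\sum_tn_tt^C2^{\kappa t})$, as required by (8) for $r=1$.

Let $u_i\in[3/8,5/8]$ be the probability of moving up from position $i$. Let $\nu_i$ be the long-run number of runs per sample of the procedure at $i$. The flows across each edge balance:
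$$\zeta\pi_p(0)=\nu_1(1-u_1),\qquad\nu_iu_i=\nu_{i+1}(1-u_{i+1}),\qquad\nu_Nu_N=\zeta\pi_p(N+1).$$
Thus $\nu_i\le3^i\zeta$. The expected duration of each procedure is continuous in $b$, and hence bounded on $Q$. We can therefore choose $\zeta$ so that the interior states have total mass at most $\epsilon/2$ for every $p$.

The same equations give
$$\ln\frac{\pi_p(N+1)}{\pi_p(0)}=\sum_{i=1}^N\ln\frac{u_i}{1-u_i}=\frac{2n}{w_\tau}\sum_{t=t_0}^\tau w_t\operatorname{artanh}q_t(b).$$
If $|f(p)|\ge\delta$, then by (7) the right side has the sign of $f(p)$ and magnitude at least $\ln(2/\epsilon)$. The wrong end then has mass at most $\epsilon/2$. This proves (8) for $r=1$. □

### B. The estimator

Running a separate test for each of $O(1/\delta)$ thresholds would be too expensive when $s\le\kappa$. Instead, we measure $f$ modulo a sequence of increasing periods. Use Theorem 1 with $\phi(x)=x$.

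**Lemma 10.** *For $0<\eta\le1$ and $0<\beta\le1/2$, there is a procedure that returns $z\in\mathbb Z/16\mathbb Z$ such that, with probability at least $1-\beta$, $z$ is within $1$ of $f(p)/\eta$ modulo $16$. Its number of states is at most*
$$C\,\eta^{-2}\log\frac1\beta\ \sum_{t=t_0}^{\tau(\eta)}t^C2^{(\kappa-2s)t}.$$

*Proof.* Keep an accumulator in $\mathbb R/16\mathbb Z$, initially zero. For $t=\tau(\eta),\ldots,t_0$, do the following. Apply Lemma 4 to the coin simulated by the $t$-th procedure, to obtain an estimate $\hat q_t$ that is within $\eta/(8t^2w_t)$ of $q_t(b)$ except with probability $\beta/t^2$. Add $w_t\hat q_t/\eta$ to the accumulator, and round the result to the nearest multiple of $1/(4t^2)$. After the last level, round to the nearest integer.

Since $\sum_{t\ge2}t^{-2}<2/3$, all the estimates are accurate with probability at least $1-\beta$. In that case, level $t$ contributes an error of at most $1/(4t^2)$ from estimation and rounding together. With (7) and the final rounding, the total error is at most $1/6+1/3+1/2=1$.

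At level $t$, the accumulator takes $O(t^2)$ values. The counter takes $O((t^2w_t/\eta)^2\log(t^2/\beta))$ values, where we use $w_t\ge c\eta$. The simulated coin has at most $t^C2^{\kappa t}$ states. Multiplying these and summing over $t$ gives the bound. □

Let $j^*$ be the least integer with $2^{j^*}\delta\ge1/2$. For $j=0,\ldots,j^*$ in turn, run Lemma 10 with $\eta=2^j\delta$ and $\beta=\epsilon2^{-j-1}$, and call the result $z_j$. With probability at least $1-\epsilon$, all these runs succeed. Assume that they do.

There is then a unique integer $Z\equiv z_0\pmod{16}$ with $|Z-f(p)/\delta|\le1$. After stage $j$, the machine retains only $Z$ modulo $16\cdot2^j$. To see that it can update this residue, note that for $j\ge1$ the previous residue leaves two candidates modulo $16\cdot2^j$, at distance $8\cdot2^j$ from each other. The correct candidate is within $2^j+1\le2\cdot2^j$ of $2^jz_j$. It is therefore the nearer of the two, and the machine keeps it.

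Finally, $|Z|\le2/\delta<8\cdot2^{j^*}$, so the last residue determines $Z$. The machine enters an absorbing state with output $Z\delta$, which is within $\delta$ of $f(p)$.

During stage $j$, the stored residue takes $O(2^j)$ values, and $\tau(2^j\delta)\le\tau(\delta)$. Apart from $O(1/\delta)$ absorbing states, the total number of states is thus at most
$$C\sum_{j\ge0}2^j\,(2^j\delta)^{-2}\log\frac{2^{j+1}}\epsilon\ \sum_{t=t_0}^{\tau(\delta)}t^C2^{(\kappa-2s)t}.$$
The sum over $j$ is $O(\delta^{-2}\log(1/\epsilon))$. This proves (8) for $r=2$, and completes the proofs of Theorem 2 and Corollary 3. □

*Remark 2.* The constructions see the samples only through $d$ coins, and (1) holds on the whole cube. The upper bounds therefore apply on any sample space to functionals $f(\mathbb Eg_1(X),\ldots,\mathbb Eg_d(X))$, where $f\in\mathcal F_s$ and the statistics $g_i$ take values in $[0,1]$.

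## V. Discussion

Theorem 2 determines the exponent of $\delta$ for every fixed alphabet and every smoothness, but it leaves logarithmic gaps when $rs\le\kappa$. In particular, we do not know in general whether the coin laws hold without a logarithmic factor at the thresholds $s=\kappa$ and $s=\kappa/2$. For $k\ge6$, the matching lower bound in this range comes from counting. It exhibits no explicit hard functional, and it does not show that $\log(1/\epsilon)$ must multiply $\delta^{-\kappa/s}$.

As in [1]–[3], we count only states. Transition probabilities may be arbitrary real numbers, and we have not bounded the number of samples needed to approach the limiting distribution. Our constants also depend on $k$. It would be interesting to know how the thresholds move when the number of samples is close to the statistical minimum, or when the alphabet grows with $1/\delta$.
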